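\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\pert}{\boldsymbol{\delta}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{An Elementary Proof of Certified Robustness\\ for Variational Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Barrett, Camuto, Willetts and Rainforth that
bounds the robustness probability of a variational autoencoder (VAE) with Lipschitz
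encoder and decoder. The original argument passes through central and non-central
$\chi^2$ distributions and imports a tail inequality for the former. We instead ask
that each coordinate of the latent noise be small. One planar Gaussian integral and two
uses of Bernoulli's inequality then replace the imported result, and the theorem follows
with its original hypotheses and constants. The intermediate bound we obtain is sharper
than the original exponential bound and can be inverted by hand, so it also yields
robustness margins in closed form.
\end{abstract}

\section{INTRODUCTION}

A variational autoencoder \citep{kingma2013, rezende2014} reconstructs its input by
drawing a random latent code and decoding it. An adversary who alters the input slightly
may alter the reconstruction a great deal \citep{tabacof2016}, and so one would like a
guarantee that holds against every perturbation of a given size.

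\citet{barrett2022} supplied such a guarantee for VAEs built from Lipschitz networks.
Their main theorem bounds the probability of a large change in the reconstruction by
the smaller of two quantities: a second-moment bound $p_1$ and an exponential bound
$p_2$. Their pointwise and global robustness margins are both deduced from it.

The difficulty lies in $p_2$. After centering, the squared distance between two latent
codes is a weighted sum $\sum_j \tau_j^2G_j^2$ of squared independent standard
Gaussians. The original proof bounds this by $(\sum_j\tau_j^2)\sum_jG_j^2$, and then
quotes a $\chi^2$ tail inequality from \citet{inglot2010}. Our starting point is that
\begin{equation}
\label{eq:idea}
\sum_j \tau_j^2G_j^2\;\le\;\Big(\sum_j\tau_j^2\Big)\max_jG_j^2 .
\end{equation}
The maximum is smaller than the sum. It is also easier to handle, because its
distribution function is a product of one-dimensional ones. We gain enough from
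\eqref{eq:idea} that crude estimates suffice for everything else.

This note therefore provides a) a self-contained proof of the probability bound at full
strength, in which no $\chi^2$ tail inequality for general dimension is either quoted or
reproved; b) a sharper bound, obtained on the way; and c) explicit margins at least as
large as those that \citet{barrett2022} define implicitly.

\section{BACKGROUND}
\label{sec:background}

\subsection{VAEs With Lipschitz Networks}

Inputs lie in a Euclidean space $\mathcal{X}$, latent codes lie in $\mathbb{R}^d$, and
$\norm{\cdot}$ is the $\ell_2$ norm. The encoder $q_\phi(\z|\x)$ is Gaussian with
independent coordinates, mean $\mu_\phi(\x)\in\mathbb{R}^d$ and vector of standard
deviations $\sigma_\phi(\x)\in\mathbb{R}^d_{\ge0}$. A code $\z$ is decoded to
$g_\theta(\z)$. A map $f$ is \emph{$M$-Lipschitz} if $\norm{f(y)-f(y')}\le M\norm{y-y'}$
for all $y,y'$.

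\subsection{Measuring Robustness}

We use the criterion of \citet{camuto2021}, in the form adopted by \citet{barrett2022}.
As in the latter work, the clean and perturbed inputs are encoded in independent forward
passes.

\begin{definition}[$r$-robustness probability]
Given $r>0$ and $\x,\pert\in\mathcal{X}$, draw $\z_{\pert}\sim q_\phi(\z|\x+\pert)$ and
$\z_{\neg\pert}\sim q_\phi(\z|\x)$ independently, and set
\[
P(\x,\pert):=\prob{\norm{g_\theta(\z_{\pert})-g_\theta(\z_{\neg\pert})}\le r}.
\]
\end{definition}

\begin{definition}[$(r,\epsilon)$-robustness margin]
The margin $R^{(r,\epsilon)}(\x)$ is the largest $R\in[0,\infty]$ such that
$P(\x,\pert)>\epsilon$ whenever $\norm{\pert}<R$.
\end{definition}

\section{ELEMENTARY ROBUSTNESS CERTIFICATES}

We treat the robustness probability first, and then read off the margins from it.

\subsection{Certifying The $r$-Robustness Probability}

Inequality \eqref{eq:main} below is Theorem~1 of \citet{barrett2022}, whose $d_z$ is our
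$d$. Statement \eqref{eq:sharper} records the route by which we reach it.

\begin{theorem}[Probability Bound]
\label{thm:prob}
Let $g_\theta$, $\mu_\phi$ and $\sigma_\phi$ be $a$-, $b$- and $c$-Lipschitz
respectively, where $a,b>0$ and $c\ge0$. For $r>0$ and $\x,\pert\in\mathcal{X}$, put
\[
s:=c\norm{\pert}+2\norm{\sigma_\phi(\x)},\qquad
u:=\frac{(r/a-b\norm{\pert})^2}{s^2},\qquad
C(d):=\frac{1}{\sqrt{\pi}}\,e^{(d-(d-1)\log d)/2}.
\]
Then
\begin{equation}
\label{eq:main}
P(\x,\pert)\ge 1-\min\{p_1,p_2\},
\end{equation}
where
\begin{align*}
p_1&:=\min\left(1,\ \frac{a^2(b^2\norm{\pert}^2+s^2)}{r^2}\right),\\
p_2&:=\begin{cases}
C(d)\,\dfrac{u^{d/2}e^{-u/2}}{u-d+2}
  &\text{if } r/a\ge b\norm{\pert},\ d\ge2 \text{ and } u>d-2,\\[1ex]
1&\text{otherwise.}
\end{cases}
\end{align*}
Moreover,
\begin{equation}
\label{eq:sharper}
1-P(\x,\pert)\le p_*\le p_2,\qquad\text{where}\quad
p_*:=\begin{cases}
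1-(1-e^{-u/2})^{d/2}&\text{if } r/a\ge b\norm{\pert},\\
1&\text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:proofs}.
\end{proof}

If $s=0$, we take $u=\infty$ and give the first branches of $p_2$ and $p_*$ their
limiting value $0$.

The proof shows that the two reconstructions are within distance $r$ whenever the
standardized latent noise lies in the cube $[-\sqrt u,\sqrt u]^d$. The Gaussian measure
of this cube is that of a square raised to the power $d/2$, and the square contains a
disc of measure $1-e^{-u/2}$. This gives $p_*$. The comparison with $p_2$ involves no
probability: the condition $d\ge2$ in $p_2$ is exactly what Bernoulli's inequality
requires of the exponent $d/2$.

\subsection{Certifying The $(r,\epsilon)$-Robustness Margin}

To obtain a margin, one solves for the perturbation size at which a bound on $1-P$
reaches $1-\epsilon$. For $p_2$, \citet{barrett2022} leave the answer as a supremum. For
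$p_*$ it can be written down. Given $\epsilon\in(0,1)$, let
\[
L:=\sqrt{-2\log\left(1-\epsilon^{2/d}\right)}.
\]
Below, an empty supremum or a formula containing the root of a negative number certifies
nothing, and is read as $-\infty$.

\begin{lemma}[Margin Bound]
\label{lem:margin}
In the setting of Theorem~\ref{thm:prob}, let $\epsilon\in(0,1)$ and
$v:=\norm{\sigma_\phi(\x)}$. Define
\begin{align*}
m_1&:=\frac{-4cv+\sqrt{(4cv)^2-4(b^2+c^2)\left(4v^2-(1-\epsilon)(r/a)^2\right)}}
           {2(b^2+c^2)},\\
m_2&:=\sup\{\norm{\pert}: p_2\le1-\epsilon\},
\qquad\qquad
m_*:=\frac{r/a-2Lv}{b+cL}.
\end{align*}
Then $R^{(r,\epsilon)}(\x)\ge\max\{m_1,m_*\}\ge\max\{m_1,m_2\}$.
\end{lemma}

\begin{proof}
Given in Appendix~\ref{app:proofs}.
\end{proof}

The bound $\max\{m_1,m_2\}$ is Lemma~2 of \citet{barrett2022}, with a misprint in $m_1$
corrected. Appendix~\ref{app:remarks} explains the correction and treats the endpoint
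$\epsilon=0$. To see the gain from $m_*$, take $d=10$ and $\epsilon=1/2$, as in their
experiments. The condition $p_2\le1/2$ forces $u>11$ by \eqref{eq:compare}, while
$p_*\le1/2$ needs only $u\ge L^2\approx4.09$.

\subsection{A Margin For All Inputs}

The input enters Lemma~\ref{lem:margin} only through $v$. Holding the encoder standard
deviation constant thus recovers Theorem~3 of \citet{barrett2022}, with an explicit
second term.

\begin{theorem}[Global Margin Bound]
\label{thm:global}
In the setting of Lemma~\ref{lem:margin}, suppose that $\sigma_\phi\equiv\bsig$ is
constant. Then for every $\x\in\mathcal{X}$,
\[
R^{(r,\epsilon)}(\x)\ge
\max\left\{\frac{\sqrt{(1-\epsilon)(r/a)^2-4\norm{\bsig}^2}}{b},\
\frac{r/a-2L\norm{\bsig}}{b}\right\}.
\]
The second term is at least $\sup\{\norm{\pert}:p_2\le1-\epsilon\}$, where $p_2$ is
evaluated at $u=(r/a-b\norm{\pert})^2/(4\norm{\bsig}^2)$.
\end{theorem}

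\begin{proof}
Given in Appendix~\ref{app:proofs}.
\end{proof}

\section{RELATED WORK}

\paragraph{Certificates For VAEs}
\citet{camuto2021} introduced the robustness criterion and gave a first-order bound on
the margin. The closest work to ours is \citet{barrett2022}, which contains the only
earlier proof of \eqref{eq:main} that we know of. From it we keep the reduction to a
Gaussian vector in latent space, the Lipschitz estimates on that vector's mean and
variance, and the use of Markov's inequality for $p_1$. We compute the second moment
directly, where they use non-central $\chi^2$ variables. The substantive change is the
derivation of $p_2$.

\paragraph{Tails Of Gaussian Quadratic Forms}
The inequality that \citet{barrett2022} take from \citet[(3.1)]{inglot2010} is
\[
\prob{\chi^2_d\ge u}\le C(d)\,\frac{u^{d/2}e^{-u/2}}{u-d+2}\qquad(d\ge2,\ u>d-2).
\]
The direct way to prove it is to write down the $\chi^2_d$ density, estimate an
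incomplete gamma integral, and apply Stirling's lower bound to $\Gamma(d/2)$. Our proof
needs none of these steps, since by \eqref{eq:idea} the variable $\chi^2_d$ never arises.
Weighted sums of squared Gaussians can also be controlled through their moment generating
functions \citep{laurent2000, hsu2012}. That method gives dimension-free bounds, which
improve on $p_*$ for large $d$, and we make no claim that $p_*$ is optimal.

\paragraph{Bounds On The Normal Integral}
Estimating the normal integral by comparing a square with a disc is classical; see
\citet{polya1949} and \citet{chu1955} for bounds of this type. Inequality
\eqref{eq:disc} is the easiest of them, and we include its one-line proof.

\section{CONCLUSION}

The robustness theorem for Lipschitz VAEs follows from Markov's inequality, the Gaussian
measure of a disc, and Bernoulli's inequality. The simplification comes from controlling
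the largest coordinate of the latent noise in place of its Euclidean length. The same
choice sharpens the exponential bound and makes the certified margin an explicit function
of the Lipschitz constants and the noise level.

\appendix

\section{PROOFS}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:prob} (Probability Bound)]
By independence, $\z_{\pert}-\z_{\neg\pert}$ has the law of
$\D:=\m+(\tau_1G_1,\dots,\tau_dG_d)$, where the $G_j$ are independent standard Gaussians,
$\m:=\mu_\phi(\x+\pert)-\mu_\phi(\x)$ and
$\tau_j^2:=\sigma_\phi(\x+\pert)_j^2+\sigma_\phi(\x)_j^2$. The three Lipschitz conditions
give, in turn,
\[
P(\x,\pert)\ge\prob{\norm{\D}\le r/a},\qquad
\norm{\m}\le b\norm{\pert},\qquad
\norm{\btau}\le\norm{\sigma_\phi(\x+\pert)}+\norm{\sigma_\phi(\x)}\le s.
\]

\medskip\noindent\textbf{Showing $1-P\le p_1$:}
We have $\mathbb{E}\norm{\D}^2=\norm{\m}^2+\norm{\btau}^2\le b^2\norm{\pert}^2+s^2$.
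Apply Markov's inequality to $\norm{\D}^2$ at level $(r/a)^2$.

\medskip\noindent\textbf{Showing $1-P\le p_*$:}
We may assume $r/a\ge b\norm{\pert}$, as otherwise $p_*=p_2=1$. We may also assume $s>0$,
as otherwise $\D=\m$, $P=1$ and $p_*=0\le p_2$. If $|G_j|\le\sqrt u$ for every $j$, then
\[
\norm{\D}\le\norm{\m}+\norm{\btau}\sqrt u\le b\norm{\pert}+s\sqrt u=r/a.
\]
Hence $P\ge h^d$, where $h:=\prob{|G_1|\le\sqrt u}$. Now $h^2$ is the standard Gaussian
measure of the square $[-\sqrt u,\sqrt u]^2$, which contains the centered disc of radius
$\sqrt u$. In polar coordinates,
\begin{equation}
\label{eq:disc}
h^2\ge\int_0^{\sqrt u}\rho\,e^{-\rho^2/2}\,\mathrm{d}\rho=1-e^{-u/2},
\end{equation}
so $P\ge(1-e^{-u/2})^{d/2}=1-p_*$.

\medskip\noindent\textbf{Showing $p_*\le p_2$:}
We may further assume $d\ge2$ and $u>d-2$, as otherwise $p_2=1$. Bernoulli's inequality
states that $y^{d/2}\ge1+\frac d2(y-1)$ for $y\ge0$. At $y=1-e^{-u/2}$ and at $y=u/d$ it
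gives
\[
p_*\le\frac d2\,e^{-u/2}\qquad\text{and}\qquad (u/d)^{d/2}\ge\frac{u-d+2}{2}.
\]
Since $e^d/d\ge e^2/2>\pi$ for $d\ge 2$, we conclude that
\begin{equation}
\label{eq:compare}
p_2=\sqrt{\frac{d\,e^d}{\pi}}\;\frac{(u/d)^{d/2}}{u-d+2}\;e^{-u/2}
\;\ge\;\frac12\sqrt{\frac{d\,e^d}{\pi}}\;e^{-u/2}
\;\ge\;\frac d2\,e^{-u/2}\;\ge\;p_*.
\end{equation}
This proves \eqref{eq:sharper}, and with the first step it proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin} (Margin Bound)]
Write $t:=\norm{\pert}$, so that $s=ct+2v$. The quadratic
$b^2t^2+(ct+2v)^2-(1-\epsilon)(r/a)^2$ is strictly increasing for $t\ge0$, and $m_1$ is
its larger root when it has real roots. Thus $0\le t<m_1$ implies $p_1<1-\epsilon$.

Next, $(1-e^{-u/2})^{d/2}$ is strictly increasing in $u$ and equals $\epsilon$ at
$u=L^2$. Therefore
\[
p_*\le1-\epsilon\iff r/a-bt\ge L(ct+2v)\iff t\le m_*,
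\]
and $t<m_*$ implies $p_*<1-\epsilon$. By Theorem~\ref{thm:prob}, $P(\x,\pert)>\epsilon$
whenever $t<\max\{m_1,m_*\}$. Finally, $p_2\le1-\epsilon$ implies $p_*\le1-\epsilon$, and
hence $t\le m_*$. So $m_2\le m_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global} (Global Margin Bound)]
Apply Lemma~\ref{lem:margin} with $c=0$ and $v=\norm{\bsig}$.
\end{proof}

\section{TWO DETAILS OF THE ORIGINAL MARGIN STATEMENTS}
\label{app:remarks}

Neither point below affects Theorem~\ref{thm:prob}.

\paragraph{A Missing Square}
In the arXiv version of \citet{barrett2022}, the formula for $m_1$ in Lemma~2 has $4v$
where ours has $4v^2$. The quadratic in their proof has $4v^2$, so this is a misprint.
The square is needed. Take $\mathcal{X}=\mathbb{R}$ and $d=1$, let $g_\theta$ and
$\mu_\phi$ be the identity, and let $\sigma_\phi(x)=100+|x|$, $r=40$ and $\epsilon=1/2$.
At $x=0$ the printed formula gives a positive margin, yet
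$P(0,0)\le80/\sqrt{4\pi\cdot10^4}<1/4$.

\paragraph{The Endpoint $\epsilon=0$}
The original margin statements also admit $\epsilon=0$. Our proof of
$R^{(r,\epsilon)}(\x)\ge m_1$ covers this case unchanged. Since $p_2=1$ for large
$\norm{\pert}$, we have $m_2=\infty$, so the remaining claim is that $P(\x,\pert)>0$ for
every $\pert$. This holds when all entries of $\sigma_\phi(\x)$ are positive, because
$\D$ then has a positive density on $\mathbb{R}^d$. For degenerate encoders it can fail:
if $g_\theta$ and $\mu_\phi$ are the identity on $\mathbb{R}^2$,
$\sigma_\phi\equiv(1,0)$ and $\pert=(0,2r)$, then $P(\x,\pert)=0$.

\end{document}
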